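# Exact maximal margin clustering in o(n^d) time

Claude

*Autonomous unpublished manuscript*

**Abstract** Peng, Mukherjee, Singh, Schuurmans and Xu showed that hard maximal margin clustering of $n$ points in general position in $\mathbb R^d$ can be solved in $O(n^{d+2})$ time. Hyperplane arrangements reduce this to $O(n^d)$, which is the order of the number of linearly separable labelings. We show that the optimum can be found faster than these labelings can be counted off. For every fixed $d\ge2$ and integer coordinates of $O(\log n)$ bits, we give an exact algorithm with expected running time $O(n^d(\log\log n)^{7d}/\log^{d-1}n)$ on the word RAM. It needs no general position assumption. Its main ingredient finds the signs of polynomially many polynomials in about $\log n$ integers in nearly the time needed to read the integers. The method also covers class balance constraints, partially labeled data and feature selection.

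**Keywords** Maximum margin · Clustering · Widest empty slab · Arrangements · Word RAM

## 1 Introduction

Maximal margin clustering, introduced by Xu et al. [1], asks for the labeling of a data set on which a support vector machine (SVM) achieves the largest margin. Peng et al. [2] studied its exact complexity. They observed that at most $d+1$ points determine the optimal hyperplane, and obtained an $O(n^{d+2})$ algorithm by searching over these points. The best known exact methods search more economically, but they still visit every separable labeling. The purpose of this paper is to avoid doing so.

### 1.1 Related work

For points $v_1,\dots,v_n\in\mathbb R^d$, not all equal, the hard margin problem is

$$
\min_{y,w,b}\ w^Tw\qquad \text{s.t.}\quad y_i(w^Tv_i+b)\ge1,\quad i=1,\dots,n, \tag{1}
$$

where $y\in\{-1,1\}^n$ is not constant. Equivalently, we seek the widest empty slab with points on both sides. In this form, Houle and Maciel [3] solved the planar problem in $O(n^2)$ time, and Díaz-Báñez et al. [4] solved the case $d=3$ in $O(n^3)$ time. The same approach gives $O(n^d)$ for every fixed $d\ge2$: build the dual arrangement [5,6] and solve one SVM on the facets of each cell. We regard $O(n^d)$ as the bound to beat. We know of no earlier $o(n^d)$ bound, even for integer points in the plane.

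Karnin et al. [7] gave exact algorithms whose running time depends on the margin, and proved that the homogeneous problem is NP-hard when $d$ is part of the input. In fixed dimension, conditional lower bounds exclude polynomial speedups for the related problems of separating segments by a line [8] and maximizing halfspace discrepancy [9].

Logarithmic speedups through small subproblems are known for 3SUM [10] and some of its geometric relatives [11]. Cardinal et al. [12] use cuttings and tables of small subarrangements to *store* a planar order type in subquadratic space, but they take quadratic time to compute the encoding. The obstacle to a speedup is that a subproblem with $g$ points occupies $\Theta(g)$ words. It cannot serve as a table index, and computing its combinatorial type by building its arrangement costs about $g^d$.

We remove this obstacle by finding the type in time nearly linear in $g$, for $g$ close to $\log n$. Several of our tools are borrowed. Evaluating polynomials from tables modulo small primes is the idea of Kedlaya and Umans [13]. Our nested index sets are modeled on Clarkson's sampling [14], and we search them by the binary splitting of group testing. The random triangulation and its analysis come from [15,16]. The new parts are the sign determination procedure (Theorem 2) and the reduction of (1) to it.

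Section 2 states the main theorem and sets up the geometry. Section 3 treats sign determination, and Sect. 4 gives the clustering algorithm. Section 5 contains extensions, and Sect. 6 concludes.

## 2 Complexity of hard maximal margin clustering

We use the standard word RAM, with words of $\Theta(\log n)$ bits and access to random words. An integer is *short* if its absolute value is $n^{O(1)}$, and a rational is short if it is a quotient of short integers. Arithmetic on short numbers takes constant time. Except in Sect. 5.3, we assume the following.

**Assumption 1** [*Bounded precision*] All coordinates are integers of absolute value at most $n^{c_0}$, for a constant $c_0$.

Implied constants may depend on $d$ and $c_0$, and $n$ is taken to be large. We write $[n]=\{1,\dots,n\}$, $\ell=\lceil\log_2n\rceil$ and $\lambda=\lceil\log_2\ell\rceil$.

**Theorem 1** *Fix $d\ge2$. Under Assumption 1, there is a randomized algorithm that always returns a global solution of problem (1), and whose expected running time on every input is*

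$$
O\!\left(\frac{n^d(\log\log n)^{7d}}{\log^{d-1}n}\right).
$$

The proof is completed in Sect. 4.3.

### 2.1 Support sets and duality

Call $(w,b)$ *feasible* if $|w^Tv_i+b|\ge1$ for all $i$ and both signs occur. For a nonconstant labeling $y$, let $\gamma(y)$ be the distance between the convex hulls of its classes. If $\gamma(y)>0$, the SVM for $y$ has a unique solution $(w,b)$, and $\|w\|=2/\gamma(y)$. It can be found in expected linear time, using arithmetic on only constantly many points at once [14,17].

By the KKT conditions and Carathéodory's theorem, there is a *support set* $B$ of at most $d+1$ affinely independent points such that

$$
w=\sum_{i\in B}\mu_iv_i,\qquad \sum_{i\in B}\mu_i=0,\qquad w^Tv_i+b=y_i\quad(i\in B), \tag{2}
$$

with $y_i\mu_i>0$. Both labels occur in $B$, since $w\ne0$. The same conditions show that $(w,b)$ solves the SVM on every labeled subset containing $B$. As a linear system in $(w,b,\mu)$, (2) is nonsingular: a homogeneous solution has $\|w\|^2=-b\sum\mu_i=0$, and then $b=0$ and $\mu=0$.

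We run the algorithm $d$ times, placing each coordinate last in turn. Since $(y,w,b)$ may be negated, in one run there is an optimum with

$$
w_d=\max_j|w_j|>0. \tag{3}
$$

For $z\in\mathbb R^d$ put

$$
\varphi_i(z)=\sum_{j<d}v_{ij}z_j+v_{id}-z_d,\qquad H_i=\{z:\varphi_i(z)=0\},\qquad \Omega=[-2d,2d]^d .
$$

A pair $(w,b)$ with $w_d>0$ has two *dual points*

$$
z^\pm=(w_1,\dots,w_{d-1},\pm1-b)/w_d,\qquad\text{for which}\quad \varphi_i(z^\pm)=(w^Tv_i+b\mp1)/w_d .
$$

Consequently,

$$
y_i(w^Tv_i+b)\ge1\iff y_i\varphi_i(z^+)\ge0\ \text{ and }\ y_i\varphi_i(z^-)\ge0. \tag{4}
$$

For $i\in B$, the hyperplane $H_i$ passes through $z^+$ or $z^-$.

### 2.2 Removing degeneracies

The following is a numerical version of a standard perturbation argument [18].

**Lemma 1** *In $O(n)$ time the data can be replaced by points of $[-1,1]^d$ with a common short denominator, so that:*

(i) *all inequalities $\gamma(y)>\gamma(y')$ and $\gamma(y)>0$ are preserved;*

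(ii) *in each of the $d$ runs, no point lies on $d+1$ members of the family consisting of $H_1,\dots,H_n$ and the facet hyperplanes of $\Omega$.*

*Proof* Scale the data into $[-\frac12,\frac12]^d$ by dividing by a short integer. Each $\gamma(y)$ is the distance from the origin to the affine hull of at most $d+1$ differences of data points. So $\gamma(y)^2$ is a quotient of Gram determinants, and is a short rational. Distinct values among $0$ and the $\gamma(y)$ therefore differ by at least $n^{-O(1)}$. Moving every point by at most $\xi$ changes $\gamma(y)$ by at most $2\xi$, so (i) holds for a sufficiently small inverse polynomial $\xi$.

Replace $v_i$ by $v_i+\sum_{a=0}^d i^au_a$, with $u_0,\dots,u_d\in\mathbb R^d$ to be chosen. Consider $d+1$ of the hyperplanes. We may assume that they do not include two opposite facets. If they have a common point, the determinant of their augmented coefficient rows vanishes.

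The facet rows are independent, and the possible data rows $(v_{i1},\dots,v_{i,d-1},-1,v_{id})$ span $\mathbb R^{d+1}$. Hence this determinant is a nonzero polynomial in the points involved. By interpolation, the $u_a$ can place any $d+1$ points arbitrarily. The determinant is thus a nonzero polynomial of degree at most $d+1$ in the entries of the $u_a$.

Substitute $\varepsilon^{(d+2)^j}$ for the $j$th entry. Distinct monomials become distinct powers of $\varepsilon$. After clearing denominators, we have a nonzero polynomial of constant degree with short integer coefficients. By Cauchy's root bound it does not vanish at $\varepsilon=n^{-c_1}$, for a large integer constant $c_1$ independent of the chosen hyperplanes. Increasing $c_1$ also ensures (i). □

From now on the data are those of Lemma 1. At the end we solve one SVM on the original points, using the labeling that was found.

## 3 Sign determination for small subproblems

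All polynomials in this section have constant degree and short integer coefficients. They are evaluated at integer vectors $x$ whose entries obey a fixed bound $n^{O(1)}$. We first show that many polynomials can be evaluated together.

**Lemma 2** *Suppose we are given $n^{o(1)}$ batches, each of $O(\ell/\lambda)$ polynomials in $k=O(\ell/\lambda^2)$ variables. After $n^{o(1)}$ preprocessing time, any batch can be evaluated exactly at any $x$ in $O(\ell)$ time.*

*Proof* All values are short. By Chebyshev's estimates, the primes up to a suitable $O(\ell)$ have a short product $P$ exceeding twice the absolute value of each of them. There are $O(\ell/\lambda)$ such primes. With $O(\lambda)$ bits per field, a vector with one field per prime occupies $O(1)$ words.

A matrix of such fields with $O(\ell/\lambda)$ rows and columns can be transposed in $O(\ell)$ time. Indeed, the usual recursive exchange of off-diagonal blocks has $O(\lambda)$ levels, and each level takes $O(1)$ masks and shifts per row. The evaluation has three steps.

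1. Split each $|x_j|$ into $O(\lambda)$ chunks of $O(\ell/\lambda)$ bits. For each chunk, given its position and the sign of $x_j$, look up its residue vector. Add these vectors. The resulting fields still have $O(\lambda)$ bits, and are congruent to $x_j$ modulo their primes.
2. Transpose. For each prime $p$ we now hold a representative of $x\bmod p$ in $O(k\lambda)=O(\ell/\lambda)$ bits. One lookup, indexed by this string, $p$ and the batch number, returns the values modulo $p$ of the whole batch in $O(1)$ words.
3. Transpose again, obtaining one residue vector per polynomial. Split it into $O(\lambda)$ groups of fields, each of $O(\ell/\lambda)$ bits. Look up the contribution of each group to the Chinese remainder formula, add modulo $P$, and take the representative of least absolute value.

Each step takes $O(\ell)$ time. Every table has $n^{o(1)}2^{O(\ell/\lambda)}=n^{o(1)}$ entries, each computable in $\ell^{O(1)}$ time. □

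We will need the signs of far more than $\ell$ polynomials, too many to evaluate even by Lemma 2. Instead we predict their floating point values, and use sums of squares to locate the few wrong predictions.

**Theorem 2** *Let $f_1,\dots,f_m$ be polynomials in $k=O(\ell/\lambda^5)$ variables, with $m\le\ell^{O(1)}$. In $n^{o(1)}$ time one can construct a list of $n^{o(1)}$ vectors in $\{-1,0,1\}^m$, together with tables, having the following property. Given any $x$, a position of $(\operatorname{sgn}f_t(x))_{t\in[m]}$ in the list can be found deterministically in $O(\ell\lambda^2)$ time.*

*Proof* Put $\delta(a,b)=|a-b|/(|a|+|b|)$, with $\delta(0,0)=0$. It equals $1$ if $\operatorname{sgn}a\ne\operatorname{sgn}b$, and it equals $\tanh(\frac12|\ln(a/b)|)$ if $ab>0$. Hence it is a metric. Set

$$
q=\lfloor\log_2m\rfloor+1,\qquad \eta_j=\tfrac14(34m)^{j-q}\quad(0\le j\le q),
$$

and choose an integer $\beta=\Theta(\lambda^2)$ with $2^{1-\beta}\le\eta_0$.

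*Predictions.* Let the short positive integer $V$ bound all $|f_t(x)|$. Let $\Phi$ be the set of integers in $[-V,V]$ with at most $\beta$ significant binary digits, so $|\Phi|=O(2^\beta\ell)$. Round each $f_t(x)$ toward zero to $h_t^*\in\Phi$. Then $\delta(f_t(x),h^*_t)\le\eta_0$.

The vector $h^*$ is determined by the signs of the polynomials $f_t-a$, for $t\in[m]$ and $a\in\Phi$. For $N$ polynomials of constant degree in $k$ real variables, with $O(\ell)$-bit coefficients, all realizable sign vectors can be listed in time $N^{k+1}2^{O(k)}\ell^{O(1)}$ [19, Ch. 13]. Here $\log N=O(\lambda^2)$. So in $n^{o(1)}$ time we obtain a set $\mathcal H\subseteq\Phi^m$ that contains $h^*$ for every $x$, and an integer $s=O(\ell/\lambda^3)$ with $|\mathcal H|<2^s$. Put $\kappa=8s$.

*Nested index sets.* We precompute $[m]=I_q\supseteq\dots\supseteq I_0=\emptyset$ with the following property.

(∗) If $h,h'\in\mathcal H$ and $\delta(h_t,h'_t)\le\eta_j$ for all $t\in I_j$, then the same inequality holds for all but at most $\kappa$ indices $t\in I_{j+1}$.

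Given $I_{j+1}$, of size $\nu$, consider those sets $\{t\in I_{j+1}:\delta(h_t,h'_t)>\eta_j\}$ that have more than $\kappa$ elements. There are fewer than $4^s$ of them, and $I_j$ must meet each one. If there are none, take $I_j=\emptyset$. Otherwise, repeatedly choose an index lying in the most sets not yet met. Each choice removes at least a fraction $\kappa/\nu$ of them. After at most $\lceil\nu/4\rceil\le\nu/2$ choices, fewer than $4^se^{-2s}<1$ remain. Thus $|I_j|\le|I_{j+1}|/2$, and $I_0$ is empty.

*The query.* We maintain $h\in\mathcal H$ such that, at stage $j$,

$$
\delta(h_t,h^*_t)\le\eta_j\qquad(t\in I_j). \tag{5}
$$

Any $h$ will do at stage $0$. At stage $q$ we have $\delta(h_t,f_t(x))\le\frac12$ for all $t$, so $h$ has the required signs. The list in the theorem consists of the sign vectors of the members of $\mathcal H$.

To pass from $j$ to $j+1$, define

$$
e_t=\left\lceil\frac{V}{\max(1,|h_t|)}\right\rceil\frac{f_t(x)-h_t}{V},\qquad \delta_t=\delta(f_t(x),h_t).
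$$

We claim that

$$
\delta_t\le|e_t|,\qquad\text{and}\qquad \delta_t\le\tfrac12\ \Longrightarrow\ |e_t|\le8\delta_t. \tag{6}
$$

If $h_t=0$, this holds because $e_t=f_t(x)$ is an integer. Otherwise $|e_t|$ is between one and two times $|f_t(x)-h_t|/|h_t|$, and $\delta_t\le\frac12$ implies $|f_t(x)|\le3|h_t|$. This proves (6).

Call $t\in I_{j+1}$ *exceptional* if $\delta(h_t,h_t^*)>\eta_j$. By (∗) and (5), there are at most $\kappa$ exceptional indices. Every other index of $I_{j+1}$ has $\delta_t\le2\eta_j$, and hence $|e_t|\le16\eta_j$. Say that a set $J\subseteq I_{j+1}$ *passes* if

$$
\sum_{t\in J}e_t^2\le m(16\eta_j)^2. \tag{7}
$$

A failing set contains an exceptional index. By (6), every index $t$ of a passing set satisfies

$$
\delta(h_t,h_t^*)\le16m\eta_j+\eta_0\le17m\eta_j. \tag{8}
$$

Take a fixed balanced binary tree with leaf set $I_{j+1}$, and identify each node with the set of leaves below it. Test the root and then, level by level, the children of the failing nodes. Each level needs at most $2\kappa$ tests, and at most $\kappa$ leaves fail in total. For those leaves, evaluate $f_t(x)$ and round it to obtain $h_t^*$. Every other index lies in a passing node, and so satisfies (8).

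Let $h'$ be the first member of $\mathcal H$ that equals $h^*$ at the failing leaves and is within $\delta$-distance $17m\eta_j$ of $h$ at the other indices of $I_{j+1}$. It exists because $h^*$ qualifies. By (8), $\delta(h'_t,h^*_t)\le34m\eta_j=\eta_{j+1}$ on $I_{j+1}$. This is (5) for the next stage.

*Running time.* The state of the procedure consists of $j$, the index of $h$, and $O(\kappa)$ tree nodes, test outcomes and elements of $\Phi$. It occupies $O(\kappa\beta)=O(\ell/\lambda)$ bits. There are thus $n^{o(1)}$ states, and all transitions, including the choice of $h'$, can be tabulated in $n^{o(1)}$ time.

Multiplied by $V^2$, the left side of (7) is a polynomial in $x$ of constant degree with short integer coefficients. We compare it with the precomputed integer $\lfloor V^2m(16\eta_j)^2\rfloor$. The tests of one level therefore form a batch of at most $2\kappa$ polynomials determined by the state. So do the evaluations at the failing leaves. By Lemma 2 each batch costs $O(\ell)$, and the comparisons, rounding and packing of its results cost $O(\kappa\lambda)=O(\ell)$. There are $O(\lambda)$ stages, each with $O(\lambda)$ batches. □

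## 4 Sampling approach

For $R\subseteq[n]$, the hyperplanes $H_i$, $i\in R$, cut $\Omega$ into closed full-dimensional *cells*. Denote this subdivision by $\mathcal A(R)$, and let $|c|$ be the number of faces of a cell $c$. We use three published facts about any $N\ge2$ hyperplanes in $\mathbb R^d$.

- Their arrangement has $O(N^d)$ faces and can be built in $O(N^d)$ time. The cells crossed by one further hyperplane have total complexity $O(N^{d-1})$ (the zone theorem) [5,6].
- The cells satisfy $\sum_c|c|^2=O(N^d\log^{\lfloor d/2\rfloor-1}N)$ [20].
- For $1\le t\le N$, the space can be subdivided into $O((N/t)^d)$ possibly unbounded simplices, each with interior met by at most $t$ hyperplanes (the cutting theorem) [16].

By Lemma 1, every vertex of $\mathcal A(R)$ lies on exactly $d$ hyperplanes of the whole family, and every cell is a simple polytope. The incremental construction of $\mathcal A(R)$ then needs only side tests between vertices and hyperplanes, so all numbers remain short.

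Triangulate the faces in order of dimension, coning each from its lexicographically least vertex. Let $\mathcal T(R)$ be the resulting set of closed $d$-simplices. A cell $c$ receives $O(|c|)$ simplices, and all of them contain its least vertex $o_c$.

For $\sigma\in\mathcal T(R)$, let $K(\sigma)$ be the set of $i\in[n]$ for which $H_i$ meets the interior of $\sigma$. Let $D(\sigma)$ be the set of $i$ for which $H_i$ contains a vertex of $\sigma$. Then $D(\sigma)\subseteq R$ and $|D(\sigma)|\le d(d+1)$. The set $L(\sigma)=K(\sigma)\cup D(\sigma)$ indexes all the $H_i$ that meet $\sigma$.

Let $a$ be a positive integer constant, to be fixed in Sect. 4.2. Put

$$
g=\lfloor\ell/\lambda^5\rfloor,\qquad M=\ell^a,\qquad r=pn=\Theta(n\lambda^6/\ell),
$$

where $p$ is the power of two in $[6a\lambda/g,\,12a\lambda/g)$.

**Lemma 3** *In expected time $O(nr^{d-1})$ one can compute a set $R$ with $|R|\le2r$, the triangulation $\mathcal T(R)$ and all lists $L(\sigma)$, such that every simplex has $|K(\sigma)|\le\ell^2$ and at most $r^d/M^2$ simplices have $|K(\sigma)|>g$.*

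*Proof* We follow [15,16]. If $\sigma\in\mathcal T(R_0)$ for some $R_0$, then

$$
\sigma\in\mathcal T(R)\iff D(\sigma)\subseteq R\ \text{ and }\ K(\sigma)\cap R=\emptyset .
$$

Necessity is clear. For sufficiency, note that the cells containing $\sigma$ in $\mathcal A(R_0)$ and in $\mathcal A(R)$ coincide near each vertex of $\sigma$. These vertices are the least vertices of a chain of faces of the first cell. They remain locally least in the corresponding faces of the second cell, and hence globally least by convexity.

Include each index in $R$ independently with probability $p$. Then $\sigma$ appears with probability $p^{|D(\sigma)|}(1-p)^{|K(\sigma)|}$. This is at most $2^{d(d+1)}e^{-p|K(\sigma)|/2}$ times its probability at sampling rate $p/2$. At that rate the expected number of simplices is $O(r^d)$. Therefore

$$
\mathbb E\,\#\{\sigma\in\mathcal T(R):|K(\sigma)|>t\}=O(r^de^{-pt/2}).
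$$

This is $O(r^d/M^3)$ for $t=g$, and $o(1)$ for $t=\ell^2$. Also $\Pr(|R|>2r)=o(1)$. By Markov's inequality, a sample has all the required properties with probability $1-o(1)$.

Reject a sample at once if $|R|>2r$. Otherwise build $\mathcal T(R)$ in $O(r^d)$ time. For each $i\notin R$, find a cell crossed by $H_i$, if any, by scanning the $O(r)$ subdivision edges that lie on edges of $\Omega$. Walk through crossed facets to all other crossed cells, and test all their simplices. By the zone theorem this takes $O(r^{d-1})$ time per index. Check the properties, and resample if they fail. □

Call a cell $c$ *regular* if $|c|\le M$ and all its simplices have $|K(\sigma)|\le g$. Call it *irregular* otherwise. The method is summarized in Algorithm 1.

**Algorithm 1** Exact maximal margin clustering

> **Input:** $v_1,\dots,v_n$. **Output:** an optimal $(y,w,b)$.
>
> 1. Perturb the data by Lemma 1 and build the tables.
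> 2. For each choice of the last coordinate:
>    - compute $R$ and $\mathcal T(R)$ by Lemma 3;
>    - for each ordered pair of simplices in a common regular cell, record its best candidate (Sect. 4.1);
>    - record the candidates of each irregular cell (Sect. 4.2).
> 3. Take the labeling of a recorded candidate with least $\|w\|$, and solve its SVM on the original data.

### 4.1 Regular cells

Applied directly, the bound of [20] on the number of pairs would lose a power of $\log n$ when $d\ge4$. We avoid this loss by applying it locally.

**Lemma 4** *The number of ordered pairs of simplices lying in a common regular cell is $O(r^d\lambda^{\lfloor d/2\rfloor-1})$.*

*Proof* It suffices to bound $\sum_{|c|\le M}|c|^2$. Consider the $N=|R|+2d$ hyperplanes that define $\mathcal A(R)$. If $N\le M^2$, apply [20]. Otherwise take a cutting with $t=M^2$, and assign each cell $c$ to a cutting simplex $\tau$ whose interior it meets.

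Let $c'$ be the cell containing $c$ in the arrangement of the hyperplanes that meet the interior of $\tau$. The cells $c$ and $c'$ agree inside $\tau$, so for fixed $\tau$ the map $c\mapsto c'$ is injective.

If $c'\subseteq\tau$, then $c=c'$. By [20], these cells contribute $O(M^{2d}\log^{\lfloor d/2\rfloor-1}M)$. Otherwise a facet hyperplane of $\tau$ crosses $c'$. There are $O(M^{2(d-1)})$ such cells, and each contributes at most $M^2$. Sum over the $O((N/M^2)^d)$ simplices $\tau$, and use $\log M=O(\lambda)$. □

Fix such a pair $(\sigma^+,\sigma^-)$, with equality allowed, and put $L=L(\sigma^+)\cup L(\sigma^-)$. Consider any labeled set $B\subseteq L$ of at most $d+1$ points that contains both labels and makes (2) nonsingular. Call the solution $(w,b)$ a *candidate of the pair* if

$$
w_d>0,\qquad z^+\in\sigma^+,\qquad z^-\in\sigma^-,\qquad |w^Tv_i+b|\ge1\quad(i\in L). \tag{9}
$$

Every candidate is feasible. Indeed, $\sigma^+\cup\sigma^-$ is connected, because both simplices contain $o_c$. For $i\notin L$, the function $\varphi_i$ has no zero on this union. It therefore has the same sign at $z^+$ and $z^-$, and (4) applies.

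**Lemma 5** *After $n^{o(1)}$ preprocessing time, for any such pair one can find a candidate of least $\|w\|$, or decide that there is none, in $O(\ell\lambda^2)$ time.*

*Proof* If $L$ is empty there is no candidate. Otherwise pad it by repetition to exactly $2g+2d(d+1)$ positions. Let $x$ list the numerators of these points, their common denominator, and short integer coefficients of the facet inequalities of $\sigma^+$ and $\sigma^-$. This vector has $O(g)$ entries and is assembled in $O(g)$ time.

For each labeled set $B$ of positions, Cramer's rule expresses the solution of (2) by quotients of integer polynomials in $x$ of constant degree. After clearing denominators, the signs of such polynomials determine whether (2) is nonsingular, whether (9) holds, and the label that $(w,b)$ gives to each point of $L$. They also determine the comparison of $\|w\|^2$ between any two choices of $B$.

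In all we obtain $g^{O(1)}$ polynomials, and this family depends only on $n$ and $d$. Apply Theorem 2 to it. For each vector in the resulting list, precompute a best $B$ from the signs. A query then returns $B$ in $O(\ell\lambda^2)$ time, and we solve (2) in constant time. □

### 4.2 Irregular cells

By [20], the cells with $|c|>M$ contain $O(\sum_c|c|^2/M)=O(r^d\ell^d/M)$ simplices. There are at most $r^d/M^2$ other irregular cells, each with $O(M)$ simplices. So the irregular cells contain $O(r^d\ell^d/M)$ simplices altogether, few enough to treat directly.

Let $c$ be irregular. For each of its simplices $\sigma$, enumerate the full-dimensional *pieces* into which the hyperplanes of $K(\sigma)$ cut $\sigma$. This takes $\ell^{O(1)}$ time with short numbers. For example, list the vertices of the pieces, and compute the signs at the centroid of every affinely independent $(d+1)$-tuple of them.

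Name a piece by the sorted list of those $i\in K(\sigma)$ for which $H_i$ separates its interior from $o_c$. No $H_i$ with $i\notin R$ contains $o_c$. If also $i\notin K(\sigma)$, then $H_i$ misses $\sigma$, which contains $o_c$. So the name lists *all* hyperplanes outside $R$ that separate the piece from $o_c$. Hence two pieces in $c$ have the same name exactly when they lie in the same cell $C$ of $\mathcal A([n])$. We group the pieces by sorting their names.

For each such $C$, let $S_C$ be the union of the lists $L(\sigma)$ over its pieces. Label $i\in S_C$ by the sign $y_i$ of $\varphi_i$ in the interior of $C$. The pieces cover $C$, so $S_C$ indexes every $H_i$ that meets $C$. Thus

$$
C=\{z\in\Omega:y_i\varphi_i(z)\ge0\ \text{ for all } i\in S_C\}. \tag{10}
$$

If both labels occur in $S_C$, solve the SVM on $S_C$; any interior point of $C$ shows that it is separable. Record the solution as a candidate if $w_d>0$ and $z^\pm\in\Omega$. In that case (4) and (10) give $z^\pm\in C$. By (4) again, the candidate is feasible for all $n$ points.

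Including the sorting and the SVMs, the expected cost per simplex is $O(\ell^{a_0})$, where the integer $a_0$ depends only on $d$. We now fix $a=a_0+d$. The irregular cells then cost $O(r^d)$ in total.

### 4.3 Correctness and running time

*Proof of Theorem 1* Every recorded candidate is feasible, so for correctness it suffices to show that an optimal one is recorded. Let $(y,w,b)$ be optimal for the perturbed data, with support set $B$, and consider a run in which (3) holds.

The first $d-1$ coordinates of $z^\pm$ lie in $[-1,1]$. Each of $z^\pm$ lies on some $H_i$, so its last coordinate lies in $[-d,d]$. Both points are thus interior to $\Omega$. By (4) they belong to

$$
C=\{z\in\Omega:y_i\varphi_i(z)\ge0\text{ for all }i\in[n]\}.
$$

Their midpoint satisfies all these inequalities strictly. Hence $C$ is a cell of $\mathcal A([n])$, and it lies in a cell $c$ of $\mathcal A(R)$.

If $c$ is regular, choose simplices $\sigma^\pm\ni z^\pm$ of $c$. Each $H_i$ with $i\in B$ contains $z^+$ or $z^-$, so $B\subseteq L$. Thus $(w,b)$ is a candidate of this pair, and Lemma 5 finds one at least as good. If $c$ is irregular, then $B\subseteq S_C$ for the same reason. The SVM on $S_C$ therefore returns $(w,b)$, which is recorded. By Lemma 1(i), the final labeling is optimal for the original data.

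Sampling costs $O(nr^{d-1})$, the irregular cells cost $O(r^d)$, and the tables cost $n^{o(1)}$. These terms are dominated by the cost of the regular cells, which by Lemmas 4 and 5 is

$$
O\big(r^d\lambda^{\lfloor d/2\rfloor-1}\cdot\ell\lambda^2\big)
=O\big(n^d\lambda^{6d+\lfloor d/2\rfloor+1}/\ell^{d-1}\big).
$$

Finally, $\lfloor d/2\rfloor+1\le d$ for $d\ge2$. □

## 5 Extensions

### 5.1 Feature selection

Theorem 2 of [2] solves (1) with at most $k$ nonzero entries in $w$ in time $O(\binom dk n^{k+2})$. Applying Theorem 1 to every set of $k$ coordinates gives the following.

**Corollary 1** *For fixed $k\ge2$ and under Assumption 1, this problem can be solved exactly in expected time $O\big(\binom dk n^k(\log\log n)^{7k}/\log^{k-1}n\big)$.*

### 5.2 Balanced and semi-supervised cases

Consider constraints of the form

$$
\alpha\le\sum_i\chi_iy_i\le\alpha',\qquad \chi_i\in\{-1,0,1\},\quad \alpha,\alpha'\in\mathbb Z. \tag{11}
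$$

Class balance is the case $\chi_i=1$. Prescribed labels form one more such constraint: take $\chi_i$ to be the given label, or $0$ for an unlabeled point, and require the sum to equal the number of labeled points.

**Theorem 3** *Problem (1) with a constant number of constraints (11) can be solved, or found infeasible, within the bound of Theorem 1.*

*Proof* Since $y$ can no longer be negated freely, we also run the algorithm with all $\chi_i$ negated, and negate the result. Section 4.3 shows that the SVM solution of *every* separable labeling satisfying (3) is a candidate. It therefore suffices to discard the candidates that violate (11).

For each constraint, put $\psi(z)=\sum_i\chi_i\operatorname{sgn}\varphi_i(z)$. Within a simplex $\sigma$, only the terms indexed by $L(\sigma)$ vary. A graph search thus finds $\psi$ at all vertices of $\mathcal T(R)$ in time $O(n+\sum_\sigma|L(\sigma)|)=O(nr^{d-1})$. In an irregular cell, this lets us check (11) on every piece at a cost of $O(\ell^2)$.

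For a regular pair, the terms outside $L$ have a constant sum, which we obtain from $\psi(o_c)$ in $O(g)$ time. Hence (11) restricts $\sum_{i\in L}\chi_iy_i$ to a known subinterval of $[-|L|,|L|]$. Add this interval and the $\chi_i$, set to zero at repeated positions, to the index of the last table in Lemma 5. This adds $O(g)$ bits, so the table still has size $n^{o(1)}$. It now returns the best candidate obeying (11).

By Lemma 1(i), the original problem is infeasible exactly when no candidate remains or the final labeling has $\gamma=0$ on the original data. Otherwise that labeling is optimal. □

### 5.3 Real data

For real coordinates we have no worst-case $o(n^d)$ bound. However, a refinement of the net algorithm of [7] is never slower than $O(n^d)$, and is faster when the margin is large. Let $\gamma^*=\max_y\gamma(y)$, and let $\Delta$ be the diameter of the data divided by $\gamma^*$. Projecting onto a diameter shows that $1\le\Delta\le n-1$.

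**Theorem 4** *For fixed $d\ge2$ and arbitrary real data, problem (1) can be solved deterministically in $O(n\Delta^{d-1})$ time on a real RAM with square roots and the floor function.*

*Proof* Normalize so that $v_1=0$ and $\max_i\|v_i\|=1$. In round $\rho=1,\frac12,\frac14,\dots$, let $u$ range over a $(\rho/16)$-net of the unit sphere of size $O(\rho^{1-d})$. By bucketing, find in $O(n+1/\rho)$ time all gaps of length more than $\rho/2$ between consecutive values of $u^Tv_i$.

Each gap defines a labeling. Solve the SVM on the set $S$ of points whose projections are within $\rho/8$ of the gap, and keep the result if its unit normal is within $\rho/16$ of $u$. A point belongs to at most two sets $S$. With the linear-time algorithm of [21], the SVMs therefore cost $O(n)$ per direction.

Changing the direction by at most $\rho/16$ changes every projection by at most $\rho/16$. So for every unit normal that close to $u$, the lowest points of the upper class and the highest points of the lower class lie in $S$. It follows that every kept solution is feasible.

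If $\rho\le\gamma^*$, a net direction nearest to the optimal normal has a gap of length at least $7\rho/8$ between the optimal classes. Its set $S$ contains the support set, so the optimum is kept. Stop in the first round that keeps a solution with $2/\|w\|\ge\rho$, and return the best solution of that round. It is optimal, and $1/\rho=O(\Delta)$ in that round. The costs form a geometric series with sum $O(n\Delta^{d-1})$. □

## 6 Conclusions

For data of bounded precision, hard maximal margin clustering can be solved exactly with a saving of $\log^{d-1-o(1)}n$ over the arrangement bound $O(n^d)$, in every fixed dimension $d\ge2$. The saving persists under balance constraints and partial supervision. The result is asymptotic: the constants and the powers of $\log\log n$ are large, and we make no claim of practical speed. Our method leaves open whether the sampling can be derandomized within the same bound, and whether $o(n^d)$ time is possible for arbitrary real data.

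## References

1. Xu, L., Neufeld, J., Larson, B., Schuurmans, D.: Maximum margin clustering. In: Advances in Neural Information Processing Systems 17 (2005)
2. Peng, J., Mukherjee, L., Singh, V., Schuurmans, D., Xu, L.: An efficient algorithm for maximal margin clustering. J. Glob. Optim., doi:10.1007/s10898-011-9691-4 (2011)
3. Houle, M.E., Maciel, A.: Finding the widest empty corridor through a set of points. In: Snapshots of Computational and Discrete Geometry. McGill University (1988)
4. Díaz-Báñez, J.M., López, M.A., Sellarès, J.A.: Locating an obnoxious plane. Eur. J. Oper. Res. **173**, 556–564 (2006)
5. Edelsbrunner, H., O'Rourke, J., Seidel, R.: Constructing arrangements of lines and hyperplanes with applications. SIAM J. Comput. **15**, 341–363 (1986)
6. Edelsbrunner, H., Seidel, R., Sharir, M.: On the zone theorem for hyperplane arrangements. SIAM J. Comput. **22**, 418–429 (1993)
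7. Karnin, Z., Liberty, E., Lovett, S., Schwartz, R., Weinstein, O.: On the furthest hyperplane problem and maximal margin clustering. arXiv:1107.1358 (2011)
8. Fischer, N.: Beyond 3SUM-hardness for geometric problems. arXiv:2610.32162 (2026)
9. Munteanu, A., Omlor, S., Phillips, J.M.: Hardness of high-dimensional linear classification. arXiv:2603.19061 (2026)
10. Baran, I., Demaine, E.D., Pătraşcu, M.: Subquadratic algorithms for 3SUM. Algorithmica **50**, 584–596 (2008)
11. Chan, T.M.: More logarithmic-factor speedups for 3SUM, (median,+)-convolution, and some geometric 3SUM-hard problems. ACM Trans. Algorithms **16** (2020)
12. Cardinal, J., Chan, T.M., Iacono, J., Langerman, S., Ooms, A.: Subquadratic encodings for point configurations. arXiv:1801.01767 (2018)
13. Kedlaya, K.S., Umans, C.: Fast polynomial factorization and modular composition. SIAM J. Comput. **40**, 1767–1802 (2011)
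14. Clarkson, K.L.: Las Vegas algorithms for linear and integer programming when the dimension is small. J. ACM **42**, 488–499 (1995)
15. Clarkson, K.L.: A randomized algorithm for closest-point queries. SIAM J. Comput. **17**, 830–847 (1988)
16. Chazelle, B., Friedman, J.: A deterministic view of random sampling and its use in geometry. Combinatorica **10**, 229–249 (1990)
17. Matoušek, J., Sharir, M., Welzl, E.: A subexponential bound for linear programming. Algorithmica **16**, 498–516 (1996)
18. Edelsbrunner, H., Mücke, E.P.: Simulation of simplicity. ACM Trans. Graph. **9**, 66–104 (1990)
19. Basu, S., Pollack, R., Roy, M.-F.: Algorithms in Real Algebraic Geometry, 2nd edn. Springer, Berlin (2006)
20. Aronov, B., Matoušek, J., Sharir, M.: On the sum of squares of cell complexities in hyperplane arrangements. J. Combin. Theory Ser. A **65**, 311–321 (1994)
21. Megiddo, N.: Linear programming in linear time when the dimension is fixed. J. ACM **31**, 114–127 (1984)
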